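\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\PREC}{\mbox{\sc Precedence}}

\begin{document}

\title{Propagating Value Precedence in Additive Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walsh enforces generalized arc consistency on value precedence in $O(nde)$ time, where there are $n$ variables, domains have size at most $d$, and $e$ is the product of the sizes of the $s$ classes of interchangeable values. We reduce this to $O(nd+se)$, with an algorithm that extends to any forest of precedences. We then prove two lower bounds for each fixed number $s\ge3$ of equally large classes. The exponent of $e$ cannot be lowered unless the Strong Exponential Time Hypothesis fails. Unconditionally, a decomposition into clauses that preserves propagation needs size $e/(\log e)^{O(1)}$ in the worst case. Finally, we show that propagation is W[1]-hard in $s$, and is NP-hard for wreath value interchangeability with three or more inner values.
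\end{abstract}

\section{INTRODUCTION}

The values in a constraint model often fall into classes whose members cannot be told apart. For example, a factory may own several machines of each of a few types. Renaming the machines of one type turns a schedule into an equivalent schedule. Value precedence removes this redundancy by fixing the order in which the members of each class are first used \cite{ll04}.

Walsh showed that propagating precedence one pair of values at a time, or one class at a time, loses pruning \cite{w06}. He recovered all the pruning with a chain of ternary constraints. For classes of sizes $m_1,\ldots,m_s$, this takes $O(nde)$ time, where $e=\prod_j m_j$. He later proved that the problem is NP-hard when $s$ is unbounded \cite{w07}. Two questions remain. Must we pay for the $e$ states at every variable? And must we pay for all of them even once?

We answer the first question with an $O(nd+se)$ algorithm. The reason it works is that each state is reachable during a single interval of positions, so only the ends of that interval need to be found. For $s$ classes of size $m$, with $s$ fixed and $n,d=\Theta(m)$, the bound drops from $O(m^{s+2})$ to $O(m^s)$. For the second question, we show that no algorithm achieves $O(m^{s-\epsilon})$ here for $s\ge3$, assuming the Strong Exponential Time Hypothesis. We also extend Walsh's results about particular decompositions to an unconditional size bound on every decomposition into clauses. Our hardness results correct two published tractability claims, on wreath values and on the parameter $s$, under the assumptions $\mathrm P\ne\mathrm{NP}$ and $\mathrm{FPT}\ne\mathrm{W}[1]$ respectively.

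\section{BACKGROUND}

We have variables $X_1,\ldots,X_n$ with domains $D_1,\ldots,D_n\subseteq V$, given as lists. We write $d=\max_i|D_i|$, and $N=|V|+n+\sum_i|D_i|$ for the size of the input. A \emph{support} for a constraint is a tuple in $D_1\times\cdots\times D_n$ that satisfies it. To enforce \emph{generalized arc consistency} (GAC) is to delete from each $D_i$ the values that no support gives to $X_i$. In particular, this decides whether a support exists. Our algorithms run on a RAM whose words can hold $N$ and the number of states. Logarithms are to base 2.

The Exponential Time Hypothesis (ETH) implies that 3-SAT on $\nu$ variables cannot be solved in $2^{o(\nu)}$ time. Its strong form (SETH) says that for every $\epsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in $O(2^{(1-\epsilon)\nu})$ time \cite{ip01}.

\section{PRECEDENCE FORESTS}

Let $\mathcal F$ be a rooted forest on $V$. We consider the global constraint
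$$\PREC(\mathcal F,[X_1,\ldots,X_n]).$$
It requires that whenever $X_i=v$ and $v$ has a parent $u$, we have $X_l=u$ for some $l<i$. The constraint of \cite{w06} for partial interchangeability is the case of $s$ disjoint paths, one for each class. In this case, we write $(j,t)$ for the $t$th value of class $j$.

A value is \emph{inner} if it has a child. The inner values form a forest $Q$. A \emph{state} is a subset of $Q$ that is closed under taking parents. Let $e$ be the number of states and $w$ the number of leaves of $Q$. Then $2^w\le e$. For classes of sizes $m_1,\ldots,m_s$, we have $e=\prod_j m_j$ and $w\le s$.

A \emph{prefix} of length $i$ is an assignment to $X_1,\ldots,X_i$ from their domains that respects precedence. Its state is the set of inner values that it uses. The state determines which values may come next, and these are of two kinds. First, if $v\in Q\setminus I$ and $I+v=I\cup\{v\}$ is a state, we call $(I,v)$ a \emph{move}. The values of the moves out of $I$ are pairwise incomparable in $Q$, so there are at most $w$ of them. Every other permitted value leaves $I$ unchanged, and we call it \emph{idle} at $I$.

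A value with neither parent nor child is \emph{isolated}, and is always idle. The \emph{key} of any other value $v$ is $v$ itself if $v$ is inner, and its parent otherwise. Such a value is idle at $I$ iff its key is in $I$.

We attach three numbers to a state $I$:
\begin{itemize}
\item $\delta(I)$ is the least $i$ such that $D_i$ has no value idle at $I$, or $n+1$ if there is none;
\item $\alpha(I)$ is the least length of a prefix with state $I$, or $\infty$ if there is none;
\item $\beta(I)$ is the greatest length of a prefix with state $I$ that extends to a support, or $-\infty$ if there is none.
\end{itemize}

\begin{lemma}\label{interval}
Some prefix of length $i$ has state $I$ iff $\alpha(I)\le i<\delta(I)$. Such a prefix extends to a support iff $i\le\beta(I)$.
\end{lemma}
\myproof
Every value in a prefix with state $I$ is idle at $I$, since it is isolated or its key has been used. The length of the prefix is therefore less than $\delta(I)$. Conversely, a prefix with state $I$ can be padded with idle values to any greater length below $\delta(I)$. This proves the first claim, and shows that $\beta(I)<\delta(I)$. If $i\le\beta(I)$, we pad the prefix to length $\beta(I)$, and append the remainder of a support that attains $\beta(I)$. If $i>\beta(I)$, there is no extension by definition.
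\myqed

\section{PROPAGATION IN ADDITIVE TIME}

Lemma \ref{interval} gives three rules for a value $v\in D_i$. Some prefix makes the move $(I,v)$ at position $i$ iff
\begin{equation}\label{fwd}
\alpha(I)<i\le\delta(I).
\end{equation}
Some support makes this move at position $i$ iff
\begin{equation}\label{bwd}
\alpha(I)<i\le\min(\delta(I),\beta(I+v)).
\end{equation}
If instead $v$ is idle at $I$, then some support assigns $X_i=v$ from state $I$ iff
\begin{equation}\label{idle}
\alpha(I)<i\le\beta(I).
\end{equation}

For example, take Walsh's instance with one class $1,2,3,4$ and domains $\{1\}$, $\{1,2\}$, $\{1,3\}$, $\{3,4\}$. In order of size, its states have $\alpha=0,1,2,3$, $\delta=1,4,4,5$ and $\beta=0,1,3,4$. No interval (\ref{idle}) contains position 2, and (\ref{bwd}) allows the move that introduces 1 only at position 1. Hence 1 is pruned from $X_2$.

We now apply these rules without examining every pair of a state and a position.

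\begin{theorem}\label{main}
For every forest $\mathcal F$, GAC on $\PREC(\mathcal F,[X_1,\ldots,X_n])$ can be enforced in $O(N+we)$ time. For $s$ classes of interchangeable values with sizes $m_1,\ldots,m_s$, this is $O(nd+s\prod_jm_j)$.
\end{theorem}
\myproof
If $Q$ is empty, every assignment satisfies the constraint. Otherwise we use five steps, each taking $O(N+we)$ time.

\emph{1. Numbering the states.} We use additive labels, in the spirit of Schrage and Baker \cite{sb78}. Number $Q$ in preorder from 1 to $q$, and let $u^+$ be the first number after the subtree of $u$. States correspond bijectively to walks from 1 to $q+1$ which, at $u$, either include $u$ and go to $u+1$, or omit $u$ and go to $u^+$. The number of walks from $u$ satisfies $c(u)=c(u+1)+c(u^+)$, with $c(q+1)=1$.

Give $u$ the weight $c(u^+)$, and let the \emph{code} of a state be its total weight. By induction, the walks from $u$ that omit $u$ have weights $0,\ldots,c(u^+)-1$, and those that include it have weights $c(u^+),\ldots,c(u)-1$. The codes are thus $0,\ldots,e-1$. A depth first enumeration of the walks has $2e-1$ nodes. The moves out of a state are given by the values omitted on its walk, and each adds one weight to the code. So we can list all moves, by source and by target, in $O(we)$ time.

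\emph{2. Computing $\delta$.} Ignore domains that contain an isolated value. For any other $D_i$, let $J_i$ be the state obtained from $Q$ by deleting the subtrees of the keys of $D_i$. Then $D_i$ has no value idle at $I$ iff $I\subseteq J_i$. One bucket sort puts the keys of all the domains in preorder. A scan of $D_i$ then finds its topmost keys. Subtracting the precomputed weights of their subtrees from $e-1$ gives the code of $J_i$.

Mark each state $I$ with the least $i$ such that $J_i=I$, or with $n+1$ if there is none. Every state containing $I$ can be reached from $I$ by moves. Hence $\delta(I)$ is the minimum of the mark of $I$ and the numbers $\delta(I+v)$ over the moves $(I,v)$. We evaluate this in decreasing order of code.

\emph{3. Computing $\alpha$.} We have $\alpha(\emptyset)=0$. For any other state, $\alpha$ is the least $i$ at which a move $(I,v)$ into it has $v\in D_i$ and satisfies (\ref{fwd}). For each move, only the first $i>\alpha(I)$ with $v\in D_i$ matters.

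Keep a queue of moves for each inner value, initially holding the moves out of $\emptyset$. For $i=1,\ldots,n$, empty the queues of the values in $D_i$. When $(I,v)$ is removed, set $\alpha(I+v)=i$ if it is still unset and $i\le\delta(I)$. After all of $D_i$ has been processed, enqueue the moves out of the states just set. Each move is handled at most once.

\emph{4. Computing $\beta$.} Set $\beta(I)=n$ when $\alpha(I)$ is finite and $\delta(I)=n+1$. A support must leave any other state that it visits. For such a state, $\beta(I)+1$ is the greatest $i$ at which a move $(I,v)$ has $v\in D_i$ and satisfies (\ref{bwd}).

We sweep $i$ from $n$ down to 1, with fresh queues. Whenever $\beta(I+v)$ is set, the move $(I,v)$ is scheduled for position $\min(\delta(I),\beta(I+v))$. At position $i$, we enqueue the moves scheduled for $i$, and then empty the queues of the values in $D_i$. When $(I,v)$ is removed, set $\beta(I)=i-1$ if it is still unset and $\alpha(I)<i$. This schedules moves only for positions below $i$. Each move is therefore handled at most once, at the greatest position that could satisfy (\ref{bwd}).

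\emph{5. Pruning.} Each move gives an interval (\ref{bwd}). We bucket the ends of the nonempty intervals by position and sweep, with one counter for each value. This finds all values supported by a move. One more counter, for the intervals (\ref{idle}), deals with the isolated values.

For the other idle values, partition $Q$ into $w$ downward paths. A state meets such a path $C$ in an initial segment. By (\ref{idle}), a value in $D_i$ whose key is the $k$th element of $C$ has a support in which it is idle iff
$$\max\{\,|I\cap C| : \alpha(I)<i\le\beta(I)\,\}\ge k,$$
where an empty maximum is 0. We need this maximum only on the ordered list $T_C$ of positions whose domain has a key on $C$. Note that $\sum_C|T_C|\le N$.

All the numbers $|I\cap C|$ can be computed in $O(we)$ time, using one move into each nonempty state. We bucket sort the states once by $\alpha$ and once by $\beta$. Merging these two lists with $T_C$ turns each interval into a range of $T_C$, in $O(e+|T_C|)$ time in all. As $|C|<e$, we can bucket sort the ranges by decreasing $|I\cap C|$ in $O(e)$ time. Each range in turn writes $|I\cap C|$ on those of its positions that are still blank. To skip filled positions, we use a union--find structure that joins each filled position to its right neighbour. Gabow and Tarjan \cite{gt85} showed that union--find takes time linear in the number of elements and operations when the unions follow the edges of a tree known in advance. Here the tree is a path. The work for $C$ is thus $O(e+|T_C|)$, and summing over $C$ gives the bound.

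For classes, $w\le s$ and $|V|\le se$, which gives the second statement.
\myqed

\section{SMALL DOMAINS}

When the domains are small, we can avoid visiting most states. For classes, we describe a prefix by the vector $y$, where $y_j$ is the number of values of class $j$ that it uses. The value $(j,t)$ is permitted iff $y_j\ge t-1$, and it replaces $y_j$ by $\max(y_j,t)$. Both the test and the update are monotone in $y$. We therefore need to keep only extreme vectors.

\begin{theorem}\label{sparse}
For each fixed $s\ge2$, GAC on $\PREC$ with $s$ classes of size at most $m$ can be enforced in $O(Nm^{s-2}(\log m)^{O(1)})$ time.
\end{theorem}
\myproof
Within $\{0,\ldots,m\}^s$, let $P_i$ be the maximal vectors of prefixes of length $i$. Let $S_i$ be the minimal vectors from which $X_{i+1},\ldots,X_n$ can be assigned. Thus $P_0=S_n=\{0\}$. An antichain has at most $h=(m+1)^{s-2}$ members with a given $j$th coordinate.

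Fix $i$, and let $t_j$ be the least $t$ with $(j,t)\in D_i$, or $\infty$. Call $y$ \emph{low} if $y_j<t_j$ for all $j$. A vector can be left unchanged by a value of $D_i$ iff it is not low. Write $y[j{:}t]$ for $y$ with its $j$th coordinate replaced by $t$. Then $P_i$ consists of the maximal elements among the members of $P_{i-1}$ that are not low, and the \emph{candidates} $a[j{:}t]$ with $a\in P_{i-1}$, $(j,t)\in D_i$ and $a_j=t-1$.

Going backwards, the least vector from which $(j,t)$ leads to a vector $\ge b$ is $b$ if $b_j>t$, and is $b[j{:}t-1]$ otherwise. Hence $S_{i-1}$ consists of the minimal elements among the members of $S_i$ that are not low, and the following candidates, for $b\in S_i$:
$$b[j{:}b_j-1]\ \mbox{ if }(j,b_j)\in D_i,\qquad b[j{:}t_j-1]\ \mbox{ if $b$ is low and }t_j<\infty.$$
Indeed, $X_i,\ldots,X_n$ can be assigned from each listed vector, and each of the least vectors above dominates a listed one.

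In either direction, we generate the candidates and delete the low vectors. We then insert the candidates one by one, discarding vectors that are not extreme. There are at most $Nh$ forward candidates, and at most $Nh$ backward candidates of the first kind. Every backward candidate at position $i$ has $j$th coordinate $t-1$ for some $(j,t)\in D_i$. So at most $|D_i|h$ of them survive to the end of that step. A deleted low vector is either the initial vector or a survivor of an earlier step, and it yields at most $s$ candidates. There are thus $O(Nh)$ candidates, insertions and deletions in total.

All the searches are for vectors in an axis-parallel box. We use the standard dyadic decomposition behind range trees. A vector lies in $O(\log^s m)$ products of dyadic intervals, and any box is a disjoint union of $O(\log^s m)$ such products. We keep the nonempty products, and their members, in balanced trees. Each update, query and reported vector then costs $(\log m)^{O(1)}$.

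We record the backward pass and undo it during the forward pass, so that $P_{i-1}$ and $S_i$ are available together. The value $(j,t)\in D_i$ has a support iff there are $a\in P_{i-1}$ and $b\in S_i$ with either (i) $a_j=t-1$ and $a[j{:}t]\ge b$, or (ii) $a_j\ge t$ and $a\ge b$. Case (i) takes $O(h)$ queries.

For (ii), we maintain the largest $a_j$ over all pairs $a\ge b$. Register each $b$ in the dyadic products containing it, and each $a$ in the products that partition $\{y:y\le a\}$. Then $a\ge b$ iff they share a product. For each $j$, a product keeps its vectors $a$ ordered by $a_j$, and one further tree holds the maxima of the products that contain some $b$. An update again costs $(\log m)^{O(1)}$.
\myqed

Two classes can therefore always be propagated in nearly linear time. For fixed $s\ge2$, the better of our two algorithms takes, up to logarithmic factors, time
\begin{equation}\label{best}
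N+m^{s-2}\min(N,m^2).
\end{equation}

\section{FEW CLASSES}

We next show that SETH allows no polynomial improvement on (\ref{best}). The difficulty is that offering a value, in order to test a state, may also change the state. We overcome this by forcing every variable to use a new value, and storing information in how far each class is ahead of a common clock.

Let $M$ be a power of two. A \emph{condition} on $a\in\{0,\ldots,M-1\}^{s-1}$ is a statement of the form $a_1\in U_1\vee\cdots\vee a_{s-1}\in U_{s-1}$.

\begin{lemma}\label{sim}
Let $s\ge2$ and $R\ge1$. Let $\Gamma_0,\ldots,\Gamma_R$ be lists of conditions, and let $t$ be $R$ plus their total length. In time polynomial in $s$, $M$ and $t$, we can build a $\PREC$ constraint with $s$ classes which has a support iff some $a$ satisfies all of $\Gamma_0$ and all of $\Gamma_r$ for some $r\ge1$.

For fixed $s$, the class sizes and $n$ are $O(M+t)$, while $N$ and the construction time are $O((M+t)(t+\log M))$. Given $s$, $M$ and the lengths of the lists, the classes and $n$ are fixed. Each membership $v\in D_i$ is then either constant or equal to one membership in one set $U_j$ of one condition.
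\end{lemma}
\myproof
We first simulate programs with registers $z_1,\ldots,z_s$. The registers start at 0 and must finish at given targets $Z_1,\ldots,Z_s$. There are two kinds of instruction, each specified by sets $A_1,\ldots,A_s$. A \emph{test} fails unless $z_j\in A_j$ for some $j$. An \emph{increment} does the same, and then adds one to such a register $z_j$, chosen nondeterministically. We always restrict $A_j$ to $[0,Z_j]$ in a test and to $[0,Z_j-1]$ in an increment. Sets that we do not mention are empty.

Take a program with $\tau$ tests and $\sum_jZ_j$ increments. Put $L_j=2Z_j+\tau$, and give class $j$ a total of $L_j+1$ values. An instruction that is preceded by $\sigma$ tests is encoded as follows. Its first variable has domain
$$\{(j,\sigma+2z+1):1\le j\le s,\ z\in A_j\}.$$
An increment has one more variable, with domain $\{(j,\sigma+2z+2):1\le j\le s,\ z\in A_j\}$. A test has $s-1$ more variables, each with domain $\{(j,\sigma+2z+1):1\le j\le s,\ 0\le z\le Z_j\}$. After the whole program, we add $s$ variables with the singleton domains $\{(j,L_j+1)\}$.

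These last variables force all the other $\sum_jL_j$ values to be used by the $\sum_jL_j$ variables of the program. In a support, every variable therefore uses a new value. By induction, $y_j=\sigma+2z_j$ before each instruction, where $z$ follows a run of the program. Indeed, the first variable must advance a class $j$ with $z_j\in A_j$. In an increment, parity forces the second variable to advance the same class. In a test, parity stops any class advancing twice, so each advances once. Conversely, a successful run gives a support in the same way.

We now write the program. Put $B=4M$, $Z_j=B-1$ for $j<s$, and $Z_s=(s-1)(B-1)+R+1$. We read the registers as $a_j=\lfloor z_j/4\rfloor$ for $j<s$, together with a flag $f=z_1\bmod4$. There are three parts.

The \emph{opening} has a block of $2^\ell$ increments for each $\ell=\log B-1,\ldots,0$ and, within this, each $j<s$. The $k$th increment of the block, for $0\le k<2^\ell$, has $A_j=A_s=\{z:z\equiv k\pmod{2^\ell}\}$. If all registers are multiples of $2^\ell$, the block can add $2^\ell$ to either $z_j$ or $z_s$. The opening can thus reach every nonnegative $z$ with $z_1,\ldots,z_{s-1}<B$ and $\sum_{j\le s}z_j=(s-1)(B-1)$.

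The \emph{middle} first tests $f=0$, and tests each condition of $\Gamma_0$. It then has increments $E_0,\ldots,E_R$. Each of these may increase $z_s$, or may increase $z_1$ if $f\le1$. Between $E_{r-1}$ and $E_r$, it tests ``$f\ne1$ or $\phi$'' for each condition $\phi$ of $\Gamma_r$. Finally it tests $f=2$.

The \emph{closing} is the opening in reverse order, with each $A_j$ replaced by $\{Z_j-1-z:z\in A_j\}$. If the opening can take 0 to $z'$, then the closing can take $Z-z'$ to $Z$. The three parts have $2(s-1)(B-1)+R+1=\sum_jZ_j$ increments, as required.

In a successful run, $a$ is constant during the middle, and $f$ rises from 0 to 2 in unit steps. So $f=1$ between some $E_{r-1}$ and $E_r$, and $a$ satisfies $\Gamma_0$ and $\Gamma_r$. Conversely, given such $a$ and $r$, we open with $z_j=4a_j$ for $j<s$. We increase $z_1$ at $E_{r-1}$ and $E_r$, and increase $z_s$ at the other increments of the middle. All tests succeed, and the registers now sum to $Z_s$. Hence $Z-z$ is one of the vectors that the opening can reach, and the closing can finish at $Z$.

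For fixed $s$, the domains of each of the $O(\log M)$ blocks have total size $O(M+t)$. The same holds for each of the $O(t)$ instructions of the middle. The sets $U_j$ affect only the first variable of each test, in the way claimed.
\myqed

To reduce from SAT, we list the assignments to blocks of Boolean variables, as in \cite{wi05}.

\begin{theorem}\label{seth}
Assume SETH. Fix $s\ge3$, a rational $\gamma\in[1,2]$ and $\epsilon>0$. For $s$ classes of size $m$ and $N\le(s+1)m^\gamma$, no algorithm decides in $O(m^{s-2+\gamma-\epsilon})$ time whether $\PREC$ has a support.
\end{theorem}
\myproof
Take a $k$-SAT formula with $\nu$ variables and $O(\nu^k)$ clauses. Put $\theta=s-2+\gamma$, $b=\lceil\nu/\theta\rceil$ and $M=2^b$. Split the variables into $s-1$ blocks of size $b$, adding dummies if needed, and a last block of size at most $(\gamma-1)b$. Let $a_j$ encode an assignment to block $j$. The last block has $R\le M^{\gamma-1}$ assignments. Let $\Gamma_0$ be empty. For each clause that the $r$th assignment to the last block does not satisfy, put in $\Gamma_r$ the condition that some $a_j$ satisfies it.

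Lemma \ref{sim} gives, in $M^\gamma\nu^{O(1)}$ time, a constraint that has a support iff the formula is satisfiable. We append unused values to bring all classes to a size $m=M\nu^{O(1)}$ with $N\le(s+1)m^\gamma$. The supposed algorithm then solves $k$-SAT in time $(2^{\gamma\nu/\theta}+2^{(1-\epsilon/\theta)\nu})\nu^{O(1)}$. As $\gamma<\theta$, and the two exponents do not depend on $k$, this contradicts SETH.
\myqed

The case $\gamma=2$ excludes time $O(N+e^{1-\epsilon})$, and smaller $\gamma$ matches Theorem \ref{sparse}. The lemma also lets us search for cliques.

\begin{theorem}\label{clique}
Deciding whether $\PREC$ with $s$ classes has a support is W[1]-hard in the parameter $s$.
\end{theorem}
\myproof
Deciding whether an $s$-partite graph has an $s$-clique is W[1]-hard \cite{fhrv09}. We pad each part to $M$ vertices, and let $a_j$ be a vertex of part $j$. For $j<k<s$ and each vertex $u$ of part $j$, put in $\Gamma_0$ the condition ``$a_j\ne u$ or $a_k$ is adjacent to $u$''. Let $R=M$. For each $j<s$, put in $\Gamma_r$ the condition that $a_j$ is adjacent to the $r$th vertex of part $s$. Now apply Lemma \ref{sim}, with $t=O(s^2M)$.
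\myqed

The survey \cite{w10} describes this constraint as fixed-parameter tractable in $s$. It is polynomial for each fixed $s$, but the stronger statement would give $\mathrm{FPT}=\mathrm W[1]$.

\section{DECOMPOSITIONS}

Walsh proved that posting one constraint for each class loses pruning. We show that every sufficiently small decomposition into clauses does so. This needs no complexity assumption.

Following \cite{bknw09}, consider a CNF formula with a variable $x_{i,v}$ for each $i\le n$ and $v\in V$, and any auxiliary variables. Domains are imposed by setting $x_{i,v}$ to false for $v\notin D_i$. We say that the formula \emph{detects failure} if, for all domains, unit propagation reaches a conflict iff the constraint has no support. A decomposition that enforces GAC, and includes the clauses $\bigvee_v x_{i,v}$, has this property. The size of a formula is its number of literal occurrences.

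We adapt the approximation argument of Razborov \cite{r85} and of Alon and Boppana \cite{ab87} for cliques. Unrolling unit propagation into a circuit, as in \cite{bknw09}, may square the size. We avoid this loss by observing that the approximation of each gate changes only a few times.

\begin{theorem}\label{cnf}
Fix $s\ge3$. For every sufficiently large $m$ there is an $n=O(m)$ such that any CNF formula that detects failure for $\PREC$ on $n$ variables and $s$ classes of size $m$ has size at least $m^s/(\log m)^{O(1)}$.
\end{theorem}
\myproof
Use the construction of Theorem \ref{clique} with $M=\Theta(m)$, and pad the classes to size $m$. Each membership $v\in D_i$ is then a constant or the indicator of one edge of the graph.

\emph{A monotone network.} For each literal $\lambda$ on the variables occurring in the formula, introduce a gate $g_\lambda$, meaning that $\lambda$ is not derived. It is the conjunction, over the clauses $C$ containing $\lambda$, of $\bigvee_{\mu\in C\setminus\{\lambda\}}g_{\neg\mu}$. If $\lambda=\neg x_{i,v}$, we add the conjunct $v\in D_i$. The output is $\bigwedge_C\bigvee_{\mu\in C}g_{\neg\mu}$. By sharing the disjunctions of the prefixes and suffixes of each clause, we get a network of $G$ gates, where $G$ is linear in the size of the formula. Each gate is a constant, an edge, or a binary AND or OR. The network may have cycles.

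Start with all gates true, and update them simultaneously in rounds. The values decrease to the greatest solution of the equations. There $g_\lambda$ is false iff $\lambda$ can be derived by the unit rule. So the output stays true iff the graph has an $s$-clique.

\emph{Closed families.} Put $\rho=(s-1)^{-(s-1)}$ and $r=\lceil(2s+1)\ln(sM+1)/\rho\rceil$. A set of vertices is \emph{small} if it has at most $s-1$ members. A \emph{sunflower} consists of $r$ distinct sets whose pairwise intersections all equal one set, its core. A family of small sets is \emph{closed} if it contains every small superset of a member, and the core of every sunflower of members. An intersection of closed families is closed.

Any family of more than $k!(r-1)^k$ sets of size $k$ contains a sunflower \cite{er60}. The minimal members of a closed family contain no sunflower, so there are at most $\Lambda=s!\,r^s$ of them.

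A strictly decreasing chain of closed families has at most $(\Lambda+1)^s$ terms. To see this, count the minimal members of each size $0,\ldots,s-1$. When the family shrinks, let $k$ be the least size of a lost set. The minimal members of size below $k$ are unchanged. Those of size $k$ lose a member and gain none. The vector of counts thus decreases lexicographically.

We give each gate a closed family in each round, starting with all small sets. In an update, true receives all small sets, false receives none, and an edge receives the small sets containing both its ends. An AND receives the intersection of the previous families of its arguments, and an OR receives the closure of their union. These operations are monotone, so the families decrease. Over all rounds, the gates therefore meet at most $G'=2G(\Lambda+1)^s$ distinct pairs of argument families. Suppose, for a contradiction, that $G'\Lambda^2<M^s$.

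\emph{A graph with a clique.} There is then a set $K$, with one vertex from each part, which is not the union of two minimal members from any of these pairs. Take the graph whose only edges are those inside $K$. By induction on rounds, the family of every true gate contains a subset of $K$. The only case to check is an AND. Here both argument families have minimal members inside $K$. Their union is not $K$, so it is small and lies in both families. Since the output stays true, its final family contains some set $W$.

\emph{A graph without a clique.} Colour the vertices independently and uniformly with $s-1$ colours. Join vertices that differ in both part and colour. This graph has no $s$-clique. Call a set \emph{rainbow} if its colours are distinct. Given any rainbow colouring of the core of a sunflower, its $r$ sets are rainbow independently, each with probability at least $\rho$. So the probability that the core is rainbow and none of the sets is rainbow is at most $(1-\rho)^r\le(sM+1)^{-2s-1}$.

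A closure is formed in at most $(sM+1)^s$ steps, each adding a core and its small supersets. Hence the probability that any of the at most $G'$ closures adds a rainbow set to a union that had none is below $1/(sM+1)$. This is less than $\rho$ for large $M$. As $W$ is rainbow with probability at least $\rho$, some colouring makes $W$ rainbow and avoids all these events. For this colouring, induction on rounds shows that every gate whose family contains a rainbow set is true. The output then stays true on a graph with no $s$-clique, which is a contradiction.

Thus $G\ge M^s/(2\Lambda^2(\Lambda+1)^s)$, where $\Lambda=O(\log^sM)$.
\myqed

On these instances, the whole running time in Theorem \ref{main} is at most a polylogarithmic factor more than the size of any such decomposition.

\section{MANY CLASSES}

We turn to instances with many classes, which may be small. Divide the classes into groups, and give each group a budget $T$. A \emph{pattern} for the group gives each of its classes $j$ a number $\ell_j\in\{0,\ldots,\lfloor m_j/2\rfloor\}$, with sum $T$. We assume that each group has a pattern. A \emph{nogood} forbids one combination of patterns on some of the groups.

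\begin{lemma}\label{nogood}
In polynomial time, we can build domains for which $\PREC$ has a support iff some choice of one pattern per group avoids a given list of nogoods.
\end{lemma}
\myproof
We use only values $(j,t)$ with $t\le2\lfloor m_j/2\rfloor$. For each group, we post $T$ pairs of variables. The first of a pair has all the group's values with odd $t$, and the second has those with even $t$. After all these, each nogood gets one variable. Its domain contains $(j,2\ell_j+2)$ for each class $j$ to which the nogood gives a number $\ell_j<\lfloor m_j/2\rfloor$.

Given patterns that avoid the nogoods, we use the pairs to reach $y_j=2\ell_j$. Each nogood differs from our choice on some group. As the sums are equal, our number is the larger on some class of that group. The variable of this nogood can then repeat a value already used.

Conversely, take a support, and call $\lceil y_j/2\rceil$ the level of class $j$. A value with even $t$ changes no level. So the final levels of a group sum to at most $T$, and we can raise them to a pattern. If these patterns matched a nogood, each value in its domain would need a level that was never reached.
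\myqed

A group with at least $2^h$ patterns can represent $h$ Boolean variables, through any map from its patterns onto their assignments. A clause of length $k$ then becomes a list of nogoods on at most $k$ groups. This way of grouping variables is familiar from \cite{lms11}. It shows that the base in $e=2^s$ is right for pairs under SETH. It also shows that every forest with many states is hard.

\begin{theorem}\label{many}
(a) Under SETH, there is no $\epsilon>0$ for which GAC on $\PREC$ with $s$ classes of size two can be enforced in $(2-\epsilon)^sN^{O(1)}$ time.

(b) Given any forest and a 3-SAT formula with at most $\frac1{12}\log e-\frac12\log|V|$ variables, we can build domains in polynomial time for which $\PREC$ on that forest has a support iff the formula is satisfiable.
\end{theorem}
\myproof
(a) Use groups of $2g$ classes with budget $g$. Each has $\binom{2g}{g}\ge4^g/(2g+1)$ patterns, so it represents $h=2g-\lceil\log(2g+1)\rceil$ variables. For fixed $g$ and $k$, a $k$-SAT formula on $\nu$ variables becomes an instance of polynomial size with $s=2g\lceil\nu/h\rceil$. We choose $g$, independently of $k$, so that $(2-\epsilon)^{2g/h}<2$.

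(b) We first find downward paths, with no value on one an ancestor of a value on another, whose sizes $m_j\ge2$ have product at least $\sqrt e$. Cut $Q$ into maximal unbranched paths. Consider one with $\ell$ values and top $u$. Let $c$ range over the children in $Q$ of its last value. There are either none or at least two. The number of states of the subtree at $u$ is $e(u)=\ell+\prod_ce(c)$.

Define $g(u)=\max(\ell+1,\prod_cg(c))$. This product of sizes is attained either by the path itself, extended by a child of its last value, or by the paths found recursively below it. We claim that $e(u)\le g(u)^2/2$. If there is no $c$, then $e(u)=g(u)\ge2$. Otherwise, induction gives
$$e(u)\le g(u)-1+g(u)^2/4\le g(u)^2/2.$$
Multiplying over the roots of $Q$ gives the required paths. We begin the sequence with singleton variables that use the proper ancestors of their tops, in preorder. The paths then behave as independent classes.

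Let $h_j=\lfloor\log(\lfloor m_j/2\rfloor+1)\rfloor\ge1$. Then $m_j<2^{h_j+2}\le2^{3h_j}$, so $\sum_jh_j\ge\frac16\log e$. Sort the paths so that $h_1\ge h_2\ge\cdots$. Group paths $2k-1$ and $2k$, with budget $2^{h_{2k}}-1$, and discard any path left over. This group has exactly $2^{h_{2k}}\le|V|$ patterns. The number of Boolean variables represented is
$$\sum_kh_{2k}\ \ge\ \frac12\Big(\sum_jh_j-h_1\Big)\ \ge\ \frac1{12}\log e-\frac12\log|V|.$$
Each clause needs at most $|V|^3$ nogoods, and Lemma \ref{nogood} applies.
\myqed

Consider a sequence of forests, one for each number of values, that can be constructed in polynomial time. If $\log e/\log|V|$ is bounded, propagation is polynomial by Theorem \ref{main}. If it tends to infinity, propagation is not polynomial unless ETH fails. This is because the first forest able to hold $\nu$ Boolean variables in part (b) has $|V|=2^{o(\nu)}$.

\section{WREATH VALUE INTERCHANGEABILITY}

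Here values are pairs $\langle u_j,v_k\rangle$, formed from $s$ outer and $p$ inner components. For example, $u_j$ might be one of $s$ identical ships and $v_k$ one of its $p$ identical holds. The constraint of \cite{w06} orders the first uses of the $u_j$ and, separately for each $u_j$, the first uses of the $v_k$. This is precedence on a tree. The parent of $\langle u_j,v_k\rangle$ is $\langle u_j,v_{k-1}\rangle$ for $k>1$, and the parent of $\langle u_j,v_1\rangle$ is $\langle u_{j-1},v_1\rangle$ for $j>1$.

\begin{theorem}
GAC on wreath value precedence can be enforced in $O(N)$ time for $p\le2$, and in $O(N+s(p-1)^s)$ time for $p\ge3$. It is NP-hard for each fixed $p\ge3$. For each fixed $s\ge3$ and $\epsilon>0$, SETH excludes time $O(N+p^{s-\epsilon})$.
\end{theorem}
\myproof
For $p\le2$, the forest $Q$ is empty or a single path, so Theorem \ref{main} gives $O(N)$. For $p\ge3$, we have $w=s$ and $e=\sum_{k=0}^s(p-1)^k\le2(p-1)^s$. Since $e\ge2^s$ and $|V|=sp$, Theorem \ref{many}(b) gives NP-hardness. Finally, fixing $X_j=\langle u_j,v_1\rangle$ for $j\le s$ leaves $s$ independent classes of size $p-1$. Theorem \ref{seth} then applies with $\gamma=2$.
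\myqed

The $O(ndsp)$ bound stated in \cite{w06} therefore cannot hold unless $\mathrm P=\mathrm{NP}$. The encoding given there remembers only the greatest pair used, and this is not enough. The prefixes $\langle u_1,v_1\rangle,\langle u_1,v_1\rangle,\langle u_2,v_1\rangle$ and $\langle u_1,v_1\rangle,\langle u_1,v_2\rangle,\langle u_2,v_1\rangle$ have the same greatest pair, but only the second may be followed by $\langle u_1,v_3\rangle$.

\section{RELATED WORK}

Law and Lee introduced the global precedence constraint, with a propagator for two values \cite{ll04}. The closest work to ours is that of Walsh \cite{w06}, from which we take the constraints and the idea of recording progress through each class. His bound for several classes is quoted as $O(ne)$ in \cite{w07}. We know of no earlier bound that separates $n$ from $e$. For a single class, Gange and Stuckey gave a more efficient propagator and decomposition \cite{gs18}, and we claim no improvement in that case.

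Forward and backward passes over an automaton underlie Pesant's propagator for the {\sc Regular} constraint \cite{p04}. Our computation of $\alpha$ is similar to an earliest arrival search in a timetable. Puget breaks arbitrary value symmetries of surjection problems by ordering first occurrences \cite{pu05}. Theorem \ref{main} propagates jointly any set of such precedences that forms a forest.

Walsh's NP-hardness proof uses the second value of a pair to test whether the first has occurred \cite{w07}. Lemma \ref{nogood} builds on this device. Bessiere \emph{et al.} showed that pruning symmetric values is fixed-parameter tractable in the number of symmetries \cite{b08}. This number grows with the class sizes, so there is no conflict with Theorem \ref{clique}. The connection between decompositions and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{bknw09}. The bound $\Omega(M^s/\log^sM)$ for acyclic monotone circuits that detect $s$-cliques is due to Alon and Boppana \cite{ab87}. Nakayama and Maruoka earlier related the approximation method to circuits with loops \cite{nm95}.

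\section{CONCLUSIONS}

We have reduced the cost of enforcing GAC on value precedence from $O(nde)$ to $O(nd+se)$, and extended the method to forests. For a fixed number $s\ge3$ of classes of size $m$, the bound $N+m^{s-2}\min(N,m^2)$ is attained up to logarithmic factors, and its exponent is optimal under SETH. Our results are theoretical, and we have not tested the algorithms in a solver. Several questions remain. Can the intervals be maintained cheaply down a branch of the search tree? Is there a decomposition into clauses whose size meets Theorem \ref{cnf}? And for classes of size three, can the base in $3^s$ be lowered?

\end{document}
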